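# Prediction bounds for convex regularized least squares over curved models

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which models can be estimated well, at every signal strength, by least squares with a convex penalty. The noise is Gaussian with known variance. For every symmetric cone in $\mathbb R^n$ we determine the best worst-case risk, up to an additive constant and a factor of order $\log n$. It is described by a compatibility condition whose constant enters only through its logarithm. We derive two oracle inequalities with leading constant one. A single seminorm has remainder of order $(s+1)(N+1)\log (n)/n$ for all signals that solve an unknown linear difference equation of order $N$ on each of $s+1$ intervals, with no separation conditions. Moreover, every polynomial model with $d$ parameters and degree $D$ has a seminorm with remainder of order $(d\log n+d^4\log(2dD))/n$ at all its points, including the singular ones. We prove that these penalties exist but give no efficient algorithm.

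## 1 Introduction

Oracle inequalities for penalized least squares usually start from a given penalty and end with a compatibility constant, see for example Dalalyan et al. [2017]. For the $\ell_1$-penalty on $N$th order differences, van de Geer and Ortelli [2019] bound this constant using interpolating vectors and mock variables. Their remainder is of order $(s+1)\log^2 (n)/n$ when the $s$ jumps are evenly spread, and it deteriorates otherwise (compare the minimum length condition of Guntuboyina et al. [2020]). Their tuning parameter depends on the positions of the jumps, and they point out that this is less than an oracle inequality should deliver.

The situation is similar in super-resolution, where the interpolation idea originates (Candès and Fernandez-Granda [2014]). The fast rates of Tang et al. [2015] require separated frequencies. The present paper asks whether such conditions are caused by the particular penalty or by convexity itself.

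For a given convex penalty, Oymak and Hassibi [2016] express the worst-case risk through the distance from the noise to the subdifferential. Lower bounds are known for restricted classes of penalties, such as separable ones (Zhang et al. [2017]) and combinations of given norms (Oymak et al. [2015]). We optimize over all convex penalties, for an arbitrary symmetric cone of signals.

The difficulty lies in models that are curved, and so are not finite unions of linear spaces. Discretizing such a model costs a logarithm of the signal strength. Treating it as a smooth manifold costs a logarithm of a condition number, which is unbounded near singular points, for instance where frequencies collide. Our bounds contain neither term.

We observe $Y=f^0+\epsilon\in\mathbb R^n$ with $\epsilon\sim\mathcal N(0,I)$. For a closed proper convex function $\Omega$ the estimator is
$$\hat f=\hat f_\Omega:=\arg\min_{f\in\mathbb R^n}\big\{\|Y-f\|_2^2+2\Omega(f)\big\}.$$
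The penalties we construct are seminorms. For noise variance $\sigma^2$ one uses $\sigma\Omega$, and there is no further tuning.

### 1.1 Organization of the paper

Section 2 introduces the compatibility condition. Section 3 states the results and explains the reasoning behind them. Section 4 treats difference equations. Section 5 bounds the curvature of algebraic functions, and Section 6 applies this to polynomial models. Section 7 concludes. The general Theorem 3.1 is proved in Section 8.

### 1.2 Some notation

We write $C$ for universal constants that may change from line to line. The Euclidean or Frobenius norm is $\|\cdot\|_2$, the nuclear norm is $\|\cdot\|_*$, and $\Pi_V$ is the projection on a linear space $V$. A *symmetric cone* is a non-empty set that is closed under multiplication by real numbers. A *seminorm* is the support function of a non-empty closed convex symmetric set, and may be infinite outside a subspace.

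We use two facts about polynomials of degree at most $D$.

* **Sign patterns** (Warren [1968], Pollack and Roy [1993]). The signs of $J$ such polynomials in $d$ variables take at most $(CDJ)^d$ values in $\{-,0,+\}^J$.
* **Bézout's inequality.** Consider $\ell-m$ such polynomials in $\ell$ variables. The common zeros at which their gradients are independent lie on a complex algebraic set of pure dimension $m$ and degree at most $D^\ell$.

## 2 Compatibility on a logarithmic scale

**Definition 2.1** Let $k\in\mathbb N$ and $\Lambda\ge1$. A set $M\subset\mathbb R^n$ is *$(k,\Lambda)$-compatible* if there are a linear space $V$ of dimension at most $k$ and a convex $h:\mathbb R^n\to(-\infty,\infty]$, finite on $M$, such that
$$h(f+v)-h(f)\ge\|(I-\Pi_V)v\|_2-\Lambda\|\Pi_Vv\|_2,\qquad f\in M,\ v\in\mathbb R^n.\tag{1}$$

The space $V$ plays the role of the mock variables. It need not contain $M$. The basic curved example is the graph over $V$ of a map whose coordinates are differences of Lipschitz convex functions (Subsection 6.3). Such graphs also appear in the description by Zajíček [1979] of the singular sets of convex functions.

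Condition (1) provides interpolating vectors.

**Lemma 2.1** Under (1), for all $f\in M$ and $w\perp V$ with $\|w\|_2\le1$ there is an $a\in V$ with $\|a\|_2\le\Lambda$ and $w+a\in\partial h(f)$.

**Proof of Lemma 2.1.** The convex function $v\mapsto h(f+v)-w^\top v+\Lambda\|\Pi_Vv\|_2$ is minimal at zero. Apply the sum rule for subdifferentials. $\square$

**Definition 2.2** The *logarithmic effective sparsity* $\Gamma_{\log}(\Theta)$ of a set $\Theta\subset\mathbb R^n$ is the infimum of
$$b+k\log(en\Lambda)$$
over all $(b,k,\Lambda)$ such that every finitely supported probability measure on $\Theta$ gives mass at least $e^{-b}$ to some $(k,\Lambda)$-compatible set.

In particular, a union of at most $e^b$ sets that are $(k,\Lambda)$-compatible qualifies.

We measure the quality of a penalty at $f$ by
$$r_\Omega(f):=\mathbb E\,\mathrm{dist}^2(\epsilon,\partial\Omega(f)).$$
The following standard lemma turns a bound for $r_\Omega$ into an oracle inequality.

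**Lemma 2.2** For all $f^0$ and $f$ we have $\mathbb E\|\hat f-f^0\|_2^2\le\|f-f^0\|_2^2+r_\Omega(f)$. For all $x>0$, with probability at least $1-\exp[-x]$,
$$\|\hat f-f^0\|_2^2/n\le\|f-f^0\|_2^2/n+\Big(\sqrt{r_\Omega(f)/n}+\sqrt{2x/n}\Big)^2 .$$

**Proof of Lemma 2.2.** Let $z\in\partial\Omega(f)$. Since $Y-\hat f\in\partial\Omega(\hat f)$, monotonicity gives $(\hat f-f^0)^\top(\hat f-f)\le(\epsilon-z)^\top(\hat f-f)$. Hence
$$\|\hat f-f^0\|_2^2+\|\hat f-f\|_2^2-\|f-f^0\|_2^2\le\|\epsilon-z\|_2^2+\|\hat f-f\|_2^2 .$$
Minimize over $z$. The distance to $\partial\Omega(f)$ is 1-Lipschitz in $\epsilon$, so Gaussian concentration gives the second claim. $\square$

## 3 Convex regularization of general models

The best worst-case risk of convex regularization on $\Theta$ is
$$R(\Theta):=\inf_g\sup_{f^0\in\Theta}\mathbb E\|\hat f_g-f^0\|_2^2 ,$$
where the infimum is over all closed proper convex functions $g$.

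**Theorem 3.1** (a) For every finite or infinite sequence of symmetric cones $\Theta_1,\Theta_2,\ldots$ in $\mathbb R^n$ there is one seminorm $\Omega$ such that, for all $j$,
$$r_\Omega(f)\le C\big(\Gamma_{\log}(\Theta_j)+\log j\big),\qquad f\in\Theta_j .$$
(b) For every symmetric cone $\Theta$,
$$R(\Theta)/C\ \le\ \Gamma_{\log}(\Theta)\ \le\ C\,(1+R(\Theta))\log(en).$$

Say that $f$ has *order $N\ge 0$* on an interval $I\subset\{1,\dots,n\}$ if for some non-zero $(a_0,\dots,a_N)$
$$a_0f_i+\cdots+a_Nf_{i+N}=0\qquad\text{whenever } i,\ i+N\in I.$$
Let $\mathrm{ord}(f)$ be the minimum of $\sum_k(N_k+1)$ over all partitions of $\{1,\dots,n\}$ into intervals $I_k$ on which $f$ has order $N_k$.

**Theorem 3.2** There is a finite seminorm $\Omega$ on $\mathbb R^n$, depending only on $n$, such that
$$r_\Omega(f)\le C\,\mathrm{ord}(f)\log(en),\qquad f\in\mathbb R^n .$$

**Theorem 3.3** Let $\varphi_j:\mathbb R^{d_j}\to\mathbb R^n$, $j=1,2,\ldots$, be polynomial maps of degree at most $D_j$, where $d_j,D_j\ge1$. There is one seminorm $\Omega$ such that for all $j$ and all $\theta\in\mathbb R^{d_j}$
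$$r_\Omega(\varphi_j(\theta))\le C\big(d_j\log(en)+d_j^4\log(2d_jD_j)+\log j\big).$$

The reasoning is as follows. We take finitely many signals and choose the penalty so that their subdifferentials have prescribed Gaussian mass. This is an optimal transport problem. With many signals each subdifferential is small. Condition (1) forces most of this smallness into the directions of $V$, where the noise is cheap. The constant $\Lambda$ enters through the volume of a $k$-dimensional ball, and only the logarithm of that volume matters.

For Theorem 3.2 we verify (1) with the nuclear norm of a weighted Hankel matrix. For Theorem 3.3 no such function is at hand. We show instead that a Lipschitz extension of the model is a difference of two convex functions, with Lipschitz constants that do not depend on the coefficients of $\varphi$.

**Corollary 3.1** With the seminorm of Theorem 3.2, for every $f^0\in\mathbb R^n$,
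$$\mathbb E\|\hat f-f^0\|_2^2/n\le\inf_{1\le N<n}\ \inf_{f\in\mathbb R^n}\Big\{\|f-f^0\|_2^2/n+CN\big(\|\Delta^Nf\|_0+1\big)\frac{\log(en)}n\Big\},$$
where $\Delta^N$ is the $N$th order difference operator.

Indeed, if $\Delta^Nf$ has $s$ non-zero entries, then $f$ has order $N$ on each of $s+1$ intervals. Compared with the total variation bound, there is no condition on the distances between jumps, one logarithm fewer, and one penalty for all $N$ and all jump sets. A vector with $s$ non-zero entries has $\mathrm{ord}(f)\le3s+1$. The classical lower bound $s\log(en/s)$ for sparse vectors thus shows that the rate in Theorem 3.2 is optimal for $\mathrm{ord}(f)\le n^{1-\delta}$, with $\delta>0$ fixed.

Theorem 3.2 also covers sums of $N$ damped or undamped sinusoids with arbitrary frequencies, since these have order $2N$. For a single unknown equation of order $N$, Ostrovskii [2024] gives a tractable filtering estimator, with an additional factor $\log^2(eN)\log(en/N)$.

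## 4 Regularization of solutions of unknown difference equations

The nuclear norm of a Hankel matrix is a familiar penalty here. Cai et al. [2016] show that it recovers $N$ exponentials from order $N\log^2n$ suitably scaled Gaussian measurements. We use it only as the auxiliary function in (1).

**Lemma 4.1** Let $1\le N<m$. The set of vectors in $\mathbb R^m$ of order $N$ is a union of at most $m^{CN}$ sets that are $(192N,1)$-compatible.

**Proof of Lemma 4.1.** Choose $p+q=m+1$ with $|p-q|\le1$. Let $\alpha_i:=\min(i,p+1-i)$ and $\beta_j:=\min(j,q+1-j)$, and define the $p\times q$ matrix
$$A(v)_{ij}:=\sqrt{\alpha_i\beta_j}\,v_{i+j-1}.$$
Then $\|A(v)\|_2^2=\sum_lc_lv_l^2$, where $c_l:=\sum_{i+j-1=l}\alpha_i\beta_j\in[1,m^3]$.

If $f$ has order $N$, the shifts of $(a_0,\dots,a_N)$ lie in the kernel of its unweighted Hankel matrix. So $A(f)$ has rank at most $N$. Let $E=E(f)$ be obtained from $A(f)$ by replacing the non-zero singular values by one. The subdifferential of the nuclear norm gives
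$$\|A(f+v)\|_*-\|A(f)\|_*\ge\langle E,A(v)\rangle+\|L_Ev\|_2,\tag{2}$$
where $L_Ev:=(I-EE^\top)A(v)(I-E^\top E)$.

*Mock variables.* Let $l=i+j-1$ and $t:=\min(l,m+1-l)$. Then $\alpha_i,\beta_j\le t$ and
$$c_l\ge\sum_{x=1}^t\min(x,t+1-x)^2\ge t^3/12.$$
Each value of $t$ belongs to at most two values of $l$. Hence for each $i$
$$\sum_j\frac{\alpha_i\beta_j}{c_{i+j-1}}\le24\alpha_i\sum_{t\ge\alpha_i}t^{-2}\le48 .$$
The trace of the quadratic form $\|EE^\top A(v)\|_2^2$ relative to $\|A(v)\|_2^2$ is therefore
$$\sum_{i,j}(EE^\top)_{ii}\frac{\alpha_i\beta_j}{c_{i+j-1}}\le48N.$$
The same holds for $\|A(v)E^\top E\|_2^2$. Moreover, $\|L_Ev\|_2^2$ is at least $\|A(v)\|_2^2$ minus these two forms. So $\|L_Ev\|_2^2\ge\|v\|_2^2/2$ on a subspace of codimension at most $192N$.

Let $V_E$ be spanned by the eigenvectors of $L_E^\top L_E$ with eigenvalue below $1/2$. Then $\dim V_E\le192N$, and $\|L_Ev\|_2\ge\|(I-\Pi_{V_E})v\|_2/2$ for all $v$.

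*Compatible sets.* Let $\eta:=1/(20m^2)$. Fix $E_0=E(f_0)$ and put
$$h:=4\big(\|A(\cdot)\|_*-\langle E_0,A(\cdot)\rangle\big).$$
If $\|E(f)-E_0\|_2\le\eta$, then (2) gives
$$h(f+v)-h(f)\ge4\|L_{E_0}v\|_2-20\eta\|A(v)\|_2\ge2\|(I-\Pi_{V_{E_0}})v\|_2-\|v\|_2 .$$
This implies (1) with $\Lambda=1$.

*Counting.* It remains to cover the matrices $E(f)$ by $m^{CN}$ sets of diameter $\eta$. Let $a_j$ be the last non-zero coefficient of the equation, normalized to one. Then $f$ is a polynomial of degree at most $m$ in at most $2N$ parameters, namely $a_0,\dots,a_{j-1}$, the first $j$ entries of $f$, and its last $N-j$ entries.

Let $\sigma_1,\dots,\sigma_N>0$ include all non-zero singular values of $A=A(f)$. Following Newman [1964], write
$$\prod_{i=1}^N(x+\sigma_i)=P(x^2)+xQ(x^2).$$
Then $P>0$ on $[0,\infty)$ and $P(\sigma_i^2)=\sigma_iQ(\sigma_i^2)$. Therefore
$$E=A\,Q(A^\top A)\,P(A^\top A)^{-1}.$$
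Treat the $\sigma_i$ as $N$ further parameters. The entries of $E$ are now rational functions of at most $3N$ variables, of degree at most $m^3$, with positive denominator $\det P(A^\top A)$. Compare every entry with a grid of mesh $\eta/m$ in $[-1,1]$. This takes $Cm^5$ polynomials, which have at most $m^{CN}$ sign patterns. A pattern, together with $j$, determines $E$ up to $\eta$. $\square$

**Proof of Theorem 3.2.** On an interval of length $m$, the cases $N=0$ and $N\ge m$ are trivial. Take $V=\{0\}$ and $h=\|\cdot\|_2$ in the first, and $V=\mathbb R^m$ and $h=0$ in the second.

By adding the functions $h$, we see that a product of $(k_i,1)$-compatible sets is $(\sum_ik_i,\sqrt n)$-compatible. For $j\le n+1$ there are at most $(en)^{Cj}$ choices of intervals and orders with $\sum_k(N_k+1)\le j$. So $\Theta_j:=\{f:\mathrm{ord}(f)\le j\}$ has $\Gamma_{\log}(\Theta_j)\le Cj\log(en)$. Apply Theorem 3.1(a), noting that $\Theta_{n+1}=\mathbb R^n$. $\square$

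## 5 The curvature of algebraic functions

We want to dominate the Hessian of an algebraic function with bounded gradient by that of a Lipschitz convex function. We prove the dual inequality, by induction on the dimension.

### 5.1 Stresses

A *stress* on $\mathbb R^m$ is a smooth, compactly supported field $S$ of positive semi-definite $m\times m$ matrices (compare Serre [2018]). Write $S:H=\mathrm{tr}(SH)$ and
$$\|S\|:=\sup\Big\{\int S:\nabla^2\kappa\ :\ \kappa\text{ is 1-Lipschitz}\Big\},$$
with derivatives in the sense of distributions.

For a linear surjection $T$, let $T_\#S$ be the density of the image under $T$ of the measure $TS(u)T^\top du$. This is a stress, and $\|T_\#S\|\le\|T\|_{\rm op}\|S\|$.

For a symmetric matrix $H$ and a positive semi-definite matrix $S$ put
$$|H|_S:=\inf\{S:Q\ :\ Q\succeq H,\ Q\succeq-H\}.$$
This is a seminorm in $H$, with $|S:H|\le|H|_S$ and $|vv^\top|_S=v^\top Sv$. It is increasing and superadditive in $S$. Integrating over the fibres of $T$ gives, for any matrix field $H$,
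$$\int|T^\top H(Tu)T|_{S(u)}\,du\le\int|H(y)|_{T_\#S(y)}\,dy.\tag{3}$$

### 5.2 Algebraic functions

Fix $\ell\ge1$, and let $0\le m\le\ell$ and $D\ge2$. An *algebraic function of dimension $m$ and degree $D$* is given by a linear map $\pi:\mathbb R^\ell\to\mathbb R^m$, polynomials $P_1,\dots,P_{\ell-m}$, and a quotient $c$ of two polynomials. All polynomials have degree at most $D$.

Its domain $Z$ is the set of common zeros of the $P_i$ at which neither the Jacobian of $(P,\pi)$ nor the denominator of $c$ vanishes. On $Z$ we use $u=\pi(x)$ as local coordinate. The symbols $\nabla$, $\nabla^2$ and $\int_Z\cdot\,du$ refer to this coordinate. By Bézout's inequality, at most $D^\ell$ points of $Z$, the *branches*, lie over each $u$.

With $\omega:=(-\nabla c,1)$ define
$$A_m(D):=\sup\int_Z1\{\|\nabla c\|_\infty\le1\}\,|\nabla^2c|_{S(u)}\,du,$$
$$K_m(D):=\sup\int_Z1\{\|\nabla c\|_\infty\le1\}\,\omega^\top S(u,c)\,\omega\,du .$$
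The suprema are over all such functions and all stresses with $\|S\|\le1$, on $\mathbb R^m$ and on $\mathbb R^{m+1}$ respectively. Thus $A_m$ measures the curvature of $c$, and $K_m$ measures a kink along its graph. Set $A_0=K_{-1}=0$. By rescaling $c$, a bound $b\ge1$ on the gradient in place of 1 costs a factor $b$.

**Theorem 5.1** For all $m\le\ell$,
$$A_m(D)\le\exp\big[C\ell^2(\ell\log(2\ell)+\log D)\big].$$

In the rest of this section $\bar D:=(2\ell)^CD$ and $B:=\bar D^{C\ell}$, again with varying $C$. We use three observations.

(i) By Cramer's rule, the partial derivatives in $u$ of a rational function of degree $D$ are rational of degree at most $C\ell D$.

(ii) Let $q$ be rational of degree at most $D$. Where $\nabla q\ne0$, a level set of $q$ in $Z$ is a graph in the direction of the largest coordinate of $\nabla q$. It is thus covered by $m$ graphs of algebraic functions of dimension $m-1$ with partial derivatives bounded by one. The coarea formula gives
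$$\int_Z1\{|q|\le b\}\frac{\nabla q^\top S\nabla q}{\|\nabla q\|_2}\,du\le2bm\,K_{m-1}(D)\|S\|,\tag{4}$$
where $0/0:=0$.

(iii) Let $U\subset Z$ be defined within $\{P=0\}$ by a bounded number of strict polynomial inequalities $Q_i>0$, of total degree $\delta$. Put
$$\rho:=\prod_iQ_i\big/(1+\|x\|_2^2)^{\delta+1}.$$
The sets $U_\eta:=U\cap\{\rho>\eta\}$ have compact closure in $U$ and exhaust $U$ as $\eta\downarrow0$. We only use regular values $\eta$ of $\rho$ on $U$. Then the boundary of $U_\eta$ satisfies one more polynomial equation, with independent gradient.

### 5.3 Choosing a direction

Let $m\ge2$. For $\xi$ in the cube $[-\delta_0,\delta_0]^{m-1}$, where $\delta_0:=1/(20m^2)$, put $e:=(\xi,1)$. Introduce coordinates $(y,t)$ on $\mathbb R^m$ by $u=(y,0)+te$. The next lemma is a quantitative form of the regular projections of Mostowski [1985].

**Lemma 5.1** Let $Z_1\subset\mathbb R^\ell$ be the set of common zeros, with independent gradients, of $\ell-m+1$ polynomials of degree at most $\bar D$. Fix $u\in\mathbb R^m$. At least half of the vectors $\xi$ are *good for $u$*, in the following sense. At every $x\in Z_1$ with $\pi(x)=u+re$ for some $r\ne0$, the function $y$ is a local coordinate on $Z_1$, and $\|\nabla_y t\|_2\le B$.

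**Proof of Lemma 5.1.** The equation $\pi(x)=u+r(\xi,1)$ defines functions $r$ and $\xi$ on the part of $Z_1$ where $r\ne0$. By Sard's theorem almost every $\xi$ is a regular value. Each preimage then gives a smooth local branch $r(\xi)$. The tangent space of the image of $Z_1$ is spanned by the vectors $e_i+(\partial_ir/r)e$, $i<m$, where $e_i$ is the $i$th unit vector. So $\nabla_yt=\nabla r/r$.

Fix all coordinates of $\xi$ except $\xi_i$. This imposes $m-2$ affine equations on $x$. The relevant points therefore lie on a curve of degree at most $\delta:=\bar D^\ell$. Its image under the affine map $x\mapsto(r\xi_i,r)$ lies on a plane curve of degree at most $\delta$. Hence all branches satisfy one equation $F(\xi_i,r)=0$, with $F\ne0$ of degree at most $\delta$ in each variable.

We may take $F$ square-free and not divisible by $r$. Its leading coefficient, constant coefficient and discriminant in $r$ then have together at most $4\delta^2$ complex zeros. Suppose $\xi_i$ is at distance at least $\lambda:=\delta_0/(8m\delta^2)$ from these zeros. Then each branch extends to a holomorphic function without zeros on a disc of radius $\lambda$. Unless it is constant, it takes no value more than $\delta$ times.

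By Bloch's theorem, the range of $\log r$ contains a disc of radius $\lambda|\partial_ir/r|/C$. This disc cannot contain $\delta+1$ points with the same exponential. So $|\partial_ir/r|\le C\delta/\lambda$. We have excluded at most a fraction $1/(2m)$ of the values of $\xi_i$. Sum over $i$. $\square$

### 5.4 Bounding the curvature

**Lemma 5.2** For $m\ge1$,
$$A_m(D)\le B\big(A_{m-1}(\bar D)+K_{m-1}(\bar D)+K_{m-2}(\bar D)\big).$$

**Proof of Lemma 5.2.** For $m=1$ apply (4) to $q=\nabla c$. Let $m\ge2$, $\|S\|\le1$ and $H:=\nabla^2c$.

One of the at most $m^2$ unit vectors $v=e_i$ or $v=(e_i+e_j)/\sqrt2$ satisfies $|v^\top Hv|\ge\|H\|_2/(2m)$. After a rotation it therefore suffices to bound the integral of $|H|_S$ over
$$U:=\big\{x\in Z:\ \|\nabla c\|_2^2<2m,\ \ |H_{mm}|>\|H\|_2/(3m)\big\}.$$
By (iii) it is enough to do this over $U_\eta$, uniformly in $\eta$. Let $Z_1$ be the boundary of $U_\eta$.

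Take $\xi$, $e$ and $(y,t)$ as in Subsection 5.3, and let $T$ be the map $u\mapsto y$. Put $p:=\partial_tc=e^\top\nabla c$. On $U$ we have $|\partial_tp|=|e^\top He|\ge\|H\|_2/(6m)>0$. Hence
$$|p|\le B,\qquad\|\nabla p\|_2\le12m|\partial_tp| .$$
Completing the square gives
$$H=\frac{\nabla p\nabla p^\top}{\partial_tp}+T^\top\Sigma T,\qquad\Sigma:=\nabla_y^2c-\frac{\nabla_yp\nabla_yp^\top}{\partial_tp}.\tag{5}$$

*Moving along a line.* Locally the level set $\{p=b\}$ is a graph $t=\tau_b(y)$ with $\|\nabla\tau_b\|_2\le12m$. Consider the partial Legendre transform
$$c(y,\tau_b(y))-b\tau_b(y).$$
Its Hessian in $y$ is $\Sigma$, and its derivative in $b$ is $-\tau_b$. So on a line with $y$ fixed, parametrized by the value $b$ of $p$, we have $d\Sigma/db=-\nabla^2\tau_b$.

Fix $x\in U_\eta$, and let $\xi$ be good for $u=\pi(x)$. Lift the ray $u+re$, $r\ge0$, to $Z$, starting at $x$. Since $U_\eta$ has compact closure in $U$, the lift reaches $Z_1$ at a first point $x^*$. Until then $p$ is strictly monotone.

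*At the boundary.* Near $x^*$, let $c_1$, $t_1$ and $q$ be the restrictions of $c$, $t$ and $p$ to $Z_1$, as functions of $y$. By Lemma 5.1 the gradients of $c_1$ and $t_1$ at $x^*$ have length at most $B$, and $\|\nabla q\|_2\le B|\partial_tp|$. The chain rule gives
$$\nabla^2c_1=\Sigma+\frac{\nabla q\nabla q^\top}{\partial_tp}+q\nabla^2t_1.$$
Therefore
$$\Sigma(x)=\Big(\nabla^2c_1-q\nabla^2t_1-\frac{\nabla q\nabla q^\top}{\partial_tp}\Big)(x^*)+\int_{p(x)}^{p(x^*)}\nabla^2\tau_b\,db.\tag{6}$$

*Integrating.* The functions $c_1$, $t_1$ and $\tau_b$ are algebraic of dimension $m-1$ and degree $\bar D$, with projection $T\pi$. Insert (6) in (5) and apply $|\cdot|_{S(u)}$ term by term. Bound $1/|\partial_tp|$ by $B/\|\nabla p\|_2$ in (5), and by $B/\|\nabla q\|_2$ in (6). Extend the integral over $b$ to $[-B,B]$. Replace each term of (6) by the sum over all branches above $Tu$ that obey the stated bounds. These sums depend on $x$ only through $u$.

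Now fix $\xi$ and integrate over those $x\in U_\eta$ for which it is good. At most $D^\ell$ of them lie over each $u$. By (4), the first term of (5) contributes at most $BK_{m-1}(\bar D)$. By (3), the three Hessians in (6) contribute at most $BA_{m-1}(\bar D)$. By (3) and (4), the term with $\nabla q$ contributes at most $BK_{m-2}(\bar D)$.

Finally average over $\xi$. By Lemma 5.1 each $x$ is counted with weight at least one half. $\square$

### 5.5 Bounding the kinks

If $c$ were single-valued and Lipschitz on all of $\mathbb R^m$, we could test $S$ against $(t-c(u))_+$. In general we first continue the part of the graph with bounded slope to a closed surface, by attaching cylinders. Counting the sheets with signs is an idea from the theory of Lagrangian currents (Fu [1989]).

**Lemma 5.3** For $m\ge0$,
$$K_m(D)\le B\Big(1+\sum_{j\le m}A_j(\bar D)+\sum_{j<m}K_j(\bar D)\Big).$$

**Proof of Lemma 5.3.** For $m=0$, testing against $(t-c)_+$ at each point of $Z$ gives $K_0(D)\le D^\ell$. Let $m\ge1$ and $\|S\|\le1$.

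*Perturbation.* Apply (iii) to $U=Z$, and put $W:=U_\eta$. On $W$ replace $c$ by
$$c+\frac{\delta_1}{\rho-\eta}+\delta_2\|u\|_2^2+a^\top u,\qquad\delta_1>0,$$
and write $p:=\nabla c$ for the new function. By Fatou's lemma it suffices to bound
$$\int_W1\{\|p\|_\infty<2\}\,\omega^\top S(u,c)\,\omega\,du\tag{7}$$
uniformly in $\eta$, along a sequence $(\delta_1,\delta_2,a)\to0$.

Since $\nabla\rho\ne0$ on the boundary of $W$, $\|p\|_2$ tends to infinity there. For almost every $\delta_2$, all principal minors of $\nabla^2c$ are non-zero almost everywhere on $W$. By Sard's theorem and the coarea formula, almost every $a$ then has two further properties, for all $I\subset\{1,\dots,m\}$. Every vector in $\{\pm2\}^I$ is a regular value of $p_I$. On its level set, the minor with index set $I$ is non-zero almost everywhere. We use only such $\delta_2$ and $a$.

*Closing the graph.* Define
$$X:=\big\{(x,\nu)\in W\times\mathbb R^m:\ \|p(x)\|_\infty\le2,\ \ p(x)^\top\nu=2\|\nu\|_1\big\},$$
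$$\bar u:=\pi(x)+\nu,\qquad\bar c:=c(x)+2\|\nu\|_1 .$$
Thus $\nu_i=0$ unless $|p_i|=2$, and $\nu_ip_i\ge0$.

At a point of $X$ let $I:=\{i:|p_i|=2\}$, and complete $p_I$ to local coordinates $(p_I,w)$ on $W$. Then $(p_I+\nu_I,w)$ is a chart for $X$. Give it the orientation that $(p_I,w)$ has relative to $u$. These charts make $X$ an oriented, piecewise smooth manifold without boundary. The map $\bar u$ is proper, because $\{\|p\|_\infty\le2\}$ is compact.

The manifold consists of at most $3^m$ pieces. On each piece, $p_I$ is a constant vector in $\{\pm2\}^I$ and $|p_i|<2$ for $i\notin I$. By the condition on the minors, $\pi_{I^c}$ is almost everywhere a local coordinate on the level set of $p_I$. So the Jacobian of $\bar u$ is non-zero almost everywhere, and on the piece
$$\bar c=p_I^\top\bar u_I+c_I(\bar u_{I^c}),\qquad c_I:=c-p_I^\top\pi_I .\tag{8}$$
Here $c_I$ is algebraic of dimension $m-|I|$ and degree $\bar D$, with gradient $p_{I^c}$. It follows that $\nabla\bar c=p$ in the coordinate $\bar u$, and that almost every $u$ has at most $B$ preimages. The piece with $I=\emptyset$ is the domain of integration in (7), with positive orientation.

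*The test function.* For a locally Lipschitz function $G$ on $X$, let $[G](u)$ be the sum of $G$ over the preimages of $u$, weighted by the sign of the Jacobian. For a smooth compactly supported $\chi$, apply Stokes' theorem to the form
$$G\,\chi(\bar u)\bigwedge_{j\ne i}d\bar u_j.$$
There is no boundary term. Since the Jacobian is non-zero almost everywhere, the area formula gives $\partial_i[G]=[\partial_iG]$ as distributions.

Let $\Phi$ be smooth and convex with $0\le\Phi'\le1$, and put $\kappa(u,t):=[\Phi(t-\bar c)](u)$. With $\omega=(-p,1)$, and $\nabla^2\bar c$ padded by zeros, we obtain
$$\nabla\kappa=[\Phi'(t-\bar c)\,\omega],\qquad\nabla^2\kappa=\big[\Phi''(t-\bar c)\,\omega\omega^\top-\Phi'(t-\bar c)\nabla^2\bar c\big].$$
So $\kappa$ is $B$-Lipschitz, and $\int S:\nabla^2\kappa\le B$. On each piece, bound the term containing $\nabla^2\bar c$ by (8) and (3), with $T(u,t)=u_{I^c}$. Letting $\Phi''$ tend to the point mass at zero gives
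$$\int\big[\omega^\top S(u,\bar c)\,\omega\big]\,du\le B+B\sum_{j\le m}A_j(\bar D).$$

On the left, the piece with $I=\emptyset$ contributes (7). Any other piece lies, by (8), in the preimage of the graph of $c_I$ under
$$T(u,t):=(u_{I^c},\,t-p_I^\top u_I),$$
and on it $\omega=T^\top(-\nabla c_I,1)$. Integration over $u_I$ turns $TST^\top$ into $T_\#S$. So the piece contributes at most $BK_{m-|I|}(\bar D)$ in absolute value. $\square$

**Proof of Theorem 5.1.** Consider the sequence $A_0,K_0,A_1,K_1,\dots,A_m$. By Lemmas 5.2 and 5.3, each term at degree $D$ is at most $B$ times one plus the sum of the earlier terms at degree $\bar D$. There are at most $2\ell$ steps. The degrees therefore stay below $(2\ell)^{C\ell}D$, and each step costs a factor at most $\exp[C\ell(\ell\log(2\ell)+\log D)]$. $\square$

## 6 Proof of Theorem 3.3

Let $\varphi:\mathbb R^d\to\mathbb R^n$ have degree at most $D$, and put $M:=\varphi(\mathbb R^d)$. We show that $M$ is $(k,\Lambda)$-compatible with
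$$k=4d,\qquad\log\Lambda\le C\big(\log(en)+d^3\log(2dD)\big).\tag{9}$$
We may assume $k<n$.

### 6.1 Mock variables and projections

**Lemma 6.1** There is a $k$-dimensional space $V$ such that, with $L:=CDn^6$,
$$\|f-\tilde f\|_2\le L\|\Pi_V(f-\tilde f)\|_2,\qquad f,\tilde f\in M .$$

**Proof of Lemma 6.1.** Take $L$ to be an integer, and let $\psi:=\varphi(\theta)-\varphi(\tilde\theta)$. The signs of the polynomials $\psi_i-(j/L)\psi_{i'}$, with $i,i'\le n$ and integers $|j|\le L$, determine $\psi/\|\psi\|_\infty$ up to $1/L$ in each coordinate. So these normalized differences have a $(1/L)$-net in $\|\cdot\|_\infty$ of size at most $(CDn^2L)^{2d}$.

Let $G$ be a standard Gaussian $k\times n$ matrix. For each point $v$ of the net, $\mathbb P(\|Gv\|_2\le t)\le t^{4d}$. Take $t=4n^2/L$. If the constant in $L$ is large, the union bound is at most $1/4$. Moreover $\|G\|_2\le2n$ with probability at least $3/4$.

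Hence for some $G$ with $\|G\|_2\le2n$ we have $\|G\psi\|_2\ge(2n^2/L)\|\psi\|_\infty$ for all differences $\psi$. Let $V$ be its row space. $\square$

### 6.2 An extension that is a difference of convex functions

Identify $V$ with $\mathbb R^k$. For a unit vector $w\perp V$ put
$$c_w(u):=\inf_\theta\big\{w^\top\varphi(\theta)+L\|u-\Pi_V\varphi(\theta)\|_2\big\}.$$
By Lemma 6.1 this function is finite and $L$-Lipschitz, and $c_w(\Pi_Vf)=w^\top f$ on $M$. Let $\Lambda_0:=LA_k(2D)$, where $A_k$ is taken with $\ell=k+d+1$.

**Lemma 6.2** There is a $\Lambda_0$-Lipschitz function $h_w$ such that both $h_w$ and $h_w-c_w$ are convex.

**Proof of Lemma 6.2.** For $\eta>0$ and $\|a\|_2\le\eta$ define
$$c^\eta(u):=\min_\theta\big\{w^\top\varphi(\theta)+L\zeta+\eta\|\theta\|_2^2-a^\top\theta\big\},\qquad\zeta:=\sqrt{\|u-\Pi_V\varphi(\theta)\|_2^2+\eta}.$$
The minimum is attained. The functions $c^\eta$ are $L$-Lipschitz and converge to $c_w$ locally uniformly as $\eta\downarrow0$. Each is semiconcave, being a minimum of functions with Hessian at most $(L/\sqrt\eta)I$. So the singular part of its Hessian is negative semi-definite.

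In the variables $x=(u,\theta,\zeta)$ the objective is a polynomial. Its critical points in $\theta$ satisfy $d+1$ polynomial equations of degree at most $2D$: the definition of $\zeta^2$, and the stationarity equations multiplied by $\zeta$. By Sard's theorem we can choose $a$ so that the gradients of these equations are independent at all solutions with $\zeta>0$.

By Sard's theorem again, for almost every $u$ all critical points lie in the domain $Z$ of the resulting algebraic function. So almost everywhere $c^\eta$ coincides with one of countably many smooth branches. Almost everywhere on each coincidence set, its first and second derivatives agree with those of the branch. For any two stresses $S_1,S_2$ this gives
$$\int S_1:\nabla^2c^\eta\le LA_k(2D)\,\|S_1+S_2\|=\Lambda_0\|S_1+S_2\|.$$
The same inequality then holds for $c_w$.

The $\Lambda_0$-Lipschitz functions $\kappa$ with $\kappa(0)=0$ form a convex set that is compact for locally uniform convergence. We have shown that for each pair $(S_1,S_2)$ one of them satisfies
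$$\int S_1:\nabla^2(\kappa-c_w)+\int S_2:\nabla^2\kappa\ge0 .$$
The left side is continuous and affine in $\kappa$, and linear in $(S_1,S_2)$. By the minimax theorem a single $\kappa=h_w$ works for all pairs. $\square$

### 6.3 Finalizing the proof of Theorem 3.3

Let $w$ run through an orthonormal basis of $V^\perp$, and put
$$h(x):=\sum_w\Big(|w^\top x-c_w(\Pi_Vx)|+(2h_w-c_w)(\Pi_Vx)\Big).$$
This function is convex, because
$$|t-c_w|+2h_w-c_w=\max\{t+2(h_w-c_w),\,-t+2h_w\}.$$
On $M$ the absolute values vanish. So for $f\in M$
$$h(f+v)-h(f)\ge\sum_w|w^\top v|-2n(\Lambda_0+L)\|\Pi_Vv\|_2 .$$
This implies (1), and Theorem 5.1 gives (9).

The symmetric cone $\Theta_j:=\{a\varphi_j(\theta):a\in\mathbb R,\ \theta\in\mathbb R^{d_j}\}$ is a polynomial image with $d_j+1$ parameters and degree at most $D_j+1$. Apply (9) and Theorem 3.1(a) to these cones. $\square$

## 7 Conclusion

Compatibility constants belong to a penalty and not to a model. If any convex function satisfies (1), another convex penalty pays only $k\log(en\Lambda)$. Up to a logarithm, no convex penalty can succeed on a symmetric cone without such a condition. In particular, convexity does not force minimum distances between jumps, separation of frequencies, or tuning that depends on the signal.

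Two limitations remain. First, the penalties come from a compactness argument, and we do not know when they can be computed efficiently. Second, we do not know whether the power $d^4$ in Theorem 3.3 can be lowered to $d$. The theorem is informative only when the model spans a space of larger dimension than our bound, which excludes for example a single quadratic map. For difference equations, Theorem 3.2 shows that linear dependence is attained.

## 8 Proof of Theorem 3.1

### 8.1 Transport to a finite set

Let $\gamma$ be the standard Gaussian measure. Let $\nu$ be $\gamma$ conditioned on the ball of radius $\rho:=\sqrt{2n}$, so that $\nu\le2\gamma$. For a finite set $F\subset\mathbb R^n$ and $g\in\mathbb R^F$ define
$$C_f(g):=\{z:\ z^\top(\tilde f-f)\le g(\tilde f)-g(f)\ \ \forall\tilde f\in F\},$$
$$R_f(g):=\mathbb E\,\mathrm{dist}^2(\epsilon,C_f(g)).$$
The constraints are linear in $(z,g)$, so $R_f$ is convex in $g$. We use two results on optimal transport.

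* For every positive probability vector $\mu$ on $F$ there is a $g$ with $\nu(C_f(g))=\mu_f$ for all $f$ (Aurenhammer et al. [1998]). The cells overlap only in null sets.
* A random vector with density at most $a$ relative to a standard Gaussian measure can be coupled with a standard Gaussian vector at mean squared distance at most $2\log a$ (Talagrand [1996]).

**Lemma 8.1** For such $\mu$ and $g$, let $M\subset F$ be $(k,\Lambda)$-compatible with mass $p:=\mu(M)>0$. Then
$$\sum_{f\in M}\frac{\mu_f}pR_f(g)\le C\big(k\log(en\Lambda)+\log(1/p)\big).$$

**Proof of Lemma 8.1.** Enlarging $V$ preserves (1), so we may assume $\dim V=k\le n$. Let $G:=g+\rho h$ on $M$. For $f\in M$ put
$$A_f:=\big\{a\in V:\ \|a\|_2\le\rho(1+\Lambda),\ \ a^\top(\tilde f-f)\le G(\tilde f)-G(f)\ \ \forall\tilde f\in M\big\}.$$
Applying (1) from $f$ to $\tilde f$ and back shows that $\Pi_V$ is injective on $M$. So the sets $A_f$ overlap only in hyperplanes of $V$, and their volumes satisfy
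$$\sum_{f\in M}|A_f|\le(2\rho(1+\Lambda))^k.\tag{10}$$

Fix $y\perp V$ with $\|y\|_2\le\rho$. Lemma 2.1 gives an $a\in V$ with $\|a\|_2\le\Lambda$ and $a-y/\rho\in\partial h(f)$. If $x\in V$, $\|x\|_2\le\rho$ and $x+y\in C_f(g)$, then adding the two subgradient inequalities gives $x+\rho a\in A_f$. Thus, within the support of $\nu$, every slice of $C_f(g)$ parallel to $V$ has volume at most $|A_f|$.

Let $Z_f$ have law $\nu(\cdot\mid C_f(g))$. By the bound on the slices, $(I-\Pi_V)Z_f$ has density at most $2|A_f|/\mu_f$ relative to the Gaussian measure on $V^\perp$. Couple it with $(I-\Pi_V)\epsilon$, and take $\Pi_V\epsilon$ independent of both. This gives
$$R_f(g)\le k+\mathbb E\|\Pi_VZ_f\|_2^2+2\log(2|A_f|/\mu_f).$$

Average with weights $\mu_f/p$. By Jensen's inequality the last term contributes at most $2\log(2\sum_f|A_f|/p)$, which is bounded by (10). The mixture $Z$ of the $Z_f$ has density at most $2/p$ relative to $\gamma$. Hence
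$$\mathbb E\|\Pi_VZ\|_2^2\le4\log\mathbb E\exp[\|\Pi_VZ\|_2^2/4]\le4\log(2/p)+2k\log2.\qquad\square$$

### 8.2 From averages to all points

Let $\Theta:=\bigcup_j\Theta_j$ and $s_j:=\Gamma_{\log}(\Theta_j)+\log j\ge1$. For $f\in\Theta$ let $j(f)$ be the first index that minimizes $s_j$ subject to $f\in\Theta_j$. Choose $(b_j,k_j,\Lambda_j)$ attaining $\Gamma_{\log}(\Theta_j)$ up to a factor two.

Let $F\subset\Theta$ be finite, and let $\mu$ be a positive probability vector on $F$. From the points with label $j$, successively remove $(k_j,\Lambda_j)$-compatible sets $M_{j1},M_{j2},\dots$, each carrying at least a fraction $e^{-b_j}$ of the remaining mass.

Under $\mu$, the index $i$ of the set containing a point satisfies $\mathbb E(i\mid j)\le e^{b_j}$. Since $\sum_{i,j}(2ij)^{-2}\le1$, the entropy of $(j,i)$ is at most
$$2\,\mathbb E\log(2ij)\le\log4+2\,\mathbb E(b_j+\log j).$$
Summing Lemma 8.1 over the sets $M_{ji}$, we find a $g$ with
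$$\sum_{f\in F}\mu_f\big(R_f(g)-Cs_{j(f)}\big)\le0.\tag{11}$$

Consider the vectors $x\in\mathbb R^F$ such that, for some $g$, $x_f\ge R_f(g)-Cs_{j(f)}$ for all $f$. They form a non-empty convex set that is bounded from below. Suppose it did not meet $\{x:\max_fx_f<1\}$. Separation would give a probability vector $\mu$ with $\mu^\top x\ge1$ on the set. Mixing in a little of the uniform distribution would then contradict (11). So there is a $g$ with
$$R_f(g)\le r_f:=Cs_{j(f)}+1\qquad\text{for all }f\in F .$$

### 8.3 From finite sets to a seminorm

Assume $0\in F$ and normalize $g(0)=0$. Let $z_f$ be the projection of $\epsilon$ on $C_f(g)$. For $f,\tilde f\in F$ we have
$$\mathbb E\|z_f-\epsilon\|_2^2\le r_f,\qquad z_f^\top(\tilde f-f)\le g(\tilde f)-g(f)\quad\text{a.s.}\tag{12}$$
Taking expectations for the pairs $(0,f)$ and $(f,0)$ gives $|g(f)|\le(\sqrt{r_0}+\sqrt{r_f})\|f\|_2$.

So each $z_f$ lies in a fixed weakly compact ball of $L^2(\gamma;\mathbb R^n)$, and each $g(f)$ lies in a fixed interval. The constraints (12) are closed and convex. By Tychonoff's theorem they can be met for all $f,\tilde f\in\Theta$ at once.

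The rescaled families $(z_{tf},g(tf)/t)$, $t>0$, satisfy the same constraints. Replace the family by a cluster point as $t\to\infty$. By (12) the function $t\mapsto g(tf)$ was convex, so $g(tf)/t$ converges, and the new $g$ is positively homogeneous.

Next replace $z_f(\epsilon)$ by $(z_f(\epsilon)-z_{-f}(-\epsilon))/2$, and $g(f)$ by $(g(f)+g(-f))/2$. This preserves (12) and makes $g$ even. Taking $\tilde f=0$ and $\tilde f=2f$ in (12) now gives
$$z_f^\top f=g(f),\qquad z_f^\top\tilde f\le g(\tilde f)\quad\text{a.s.}$$

Let $\Omega$ be the support function of the symmetric set
$$K:=\{z:z^\top\tilde f\le g(\tilde f)\ \ \forall\tilde f\in\Theta\}.$$
Countably many of these half-spaces suffice to define $K$, so $z_f\in K$ almost surely. Hence $\Omega(f)=z_f^\top f$, that is, $z_f\in\partial\Omega(f)$. Thus $r_\Omega(f)\le r_f$.

This proves (a). Together with Lemma 2.2 it also proves the first inequality in (b).

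### 8.4 The converse

This part combines the low-noise limit of Oymak and Hassibi [2016] with Gaussian comparison, as in Chandrasekaran et al. [2012]. Let $g$ have risk at most $R$ on $\Theta$. Let $g^*$ be its convex conjugate, $K$ the closure of the domain of $g^*$, and $h$ the support function of $K$.

Fix $f\in\Theta$, and let $z^t:=Y-\hat f_g$ when $f^0=tf$. Then $z^t\in K$ and $\mathbb E\|\epsilon-z^t\|_2^2\le R$. A weak cluster point $z_f$ as $t\to\infty$ has the same two properties. Since $\hat f_g\in\partial g^*(z^t)$, every $z$ in the domain of $g^*$ satisfies
$$t\,f^\top(z-z^t)\le g^*(z)-g^*(z^t)-(\epsilon-z^t)^\top(z-z^t).$$
The function $g^*$ has an affine minorant, so the expectation of the right side is bounded above, uniformly in $t$. It follows that $h(f)\le\mathbb Ef^\top z_f$. As $z_f\in K$, we get $z_f\in\partial h(f)$ almost surely.

Choose a compact convex set $Q\subset\partial h(f)$ with $\mathbb E\,\mathrm{dist}(\epsilon,Q)\le\sqrt R+1$. Its support function $\psi$ satisfies $\psi(v)\le h(f+v)-h(f)$. Let $k:=\lceil(\sqrt R+5)^2\rceil$. If $k\ge n$, the choice $V=\mathbb R^n$ with the zero function settles the claim.

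Otherwise let $G$ be a standard Gaussian $k\times n$ matrix, and let $\xi$ be standard Gaussian in $\mathbb R^k$. The min–max inequality of Gordon [1988] states that for continuous $\psi$
$$\mathbb E\min_{\|v\|_2=1}\{\psi(v)+\|Gv\|_2\}\ge\mathbb E\|\xi\|_2+\mathbb E\min_{\|v\|_2=1}\{\psi(v)-\epsilon^\top v\}.$$
The right side is at least $\sqrt k-1-\mathbb E\,\mathrm{dist}(\epsilon,Q)\ge3$. The minimum on the left is 1-Lipschitz in $G$, so it is at least one with probability at least $3/4$. Also $\|G\|_2\le2n$ with probability at least $3/4$.

On both events, (1) holds at $f$, with $V$ the row space of $G$ and $\Lambda=2n$. The function $h$ does not depend on $f$. By Fubini's theorem, every finitely supported probability measure on $\Theta$ therefore gives mass at least $1/2$ to a $(k,2n)$-compatible set. So
$$\Gamma_{\log}(\Theta)\le\log2+k\log(2en^2)\le C(1+R)\log(en).\qquad\square$$
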